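# Riemannian Zeroth-order Saddle Avoidance: Topological Obstructions and the Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic zeroth-order algorithms on a $d$-dimensional Riemannian manifold estimate the gradient by central differences along a basis of the tangent space, at a cost of $2d$ function values. For robustness, He et al. (2024) proposed letting the smoothing parameter decay harmonically rather than geometrically. We show that under such slow decay, the rule that selects the basis decides whether strict saddle points are avoided, and that on many manifolds no subanalytic rule succeeds. On the sphere $\mathbb S^d$ with $d\notin\{1,3,7\}$, every subanalytic rule admits a smooth objective for which an open set of initial points converges to a nondegenerate strict saddle. We then determine the cost of repairing the estimator. On every compact analytic manifold there is a central-difference estimator with at most $3d$ function values that avoids strict saddles almost surely, however slowly the smoothing parameter tends to zero. On complex projective spaces of even complex dimension, no subanalytic rule uses fewer. The upper bound rests on the fact, proved here, that every Riemannian metric is a sum of $\lfloor 3d/2\rfloor$ continuous positive semidefinite forms of rank at most one. Finally, $2d$ values suffice if the decay is fast enough or the algorithm remembers its current chart.

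## 1. Introduction

In black-box tuning and robot learning, the objective is often available only through its values, and the variable is often a unit vector, a rotation or a subspace. Such tasks take the form

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $\mathcal M$ is a $d$-dimensional Riemannian manifold and $f$ is smooth and nonconvex. Li et al. (2023) developed randomized zeroth-order methods for (1). He et al. (2024) obtained accelerated rates with a deterministic estimator, which takes central differences of length $\mu$ along an orthonormal basis of each tangent space.

To converge exactly, such a method must send the *smoothing parameter* $\mu$ to zero. In Euclidean space, Flokas et al. (2019) proved that geometric decay preserves almost sure avoidance of strict saddles. Since small $\mu$ amplifies evaluation noise, He et al. also consider the schedule $\mu_j=\mu_0/(j+1)$. Their stable manifold argument takes place in one tangent space with one basis.

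As the iterate moves, however, a basis has to be selected at every new point, and on most manifolds this cannot be done continuously. All orthonormal bases obey the same error bound, so the selection plays no role in complexity estimates. We ask: *Does the choice of bases affect saddle avoidance, and how many function values does a choice that always works require?*

The answer depends on the topology of $\mathcal M$. Table 1 summarizes it.

**Table 1.** Strict saddle avoidance with deterministic central differences. Slow schedules include $\mu_0/(j+1)$. "Fails" means that every subanalytic rule fails on some smooth objective when $\mu_0$ is small.

| Result | Space | Values per estimator | Smoothing schedule | Avoidance |
|---|---|---|---|---|
| Flokas et al. (2019) | $\mathbb R^d$ | $2d$ | geometric | holds |
| He et al. (2024) | analysed in one tangent space | $2d$ | geometric or harmonic | holds |
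| Corollary 4.1 | compact $\mathcal M$ | $2d$ | fast geometric | holds |
| Theorem 4.4 | $\mathbb S^d$, $d\notin\{1,3,7\}$ | $2d$ | slow | **fails** |
| Theorem 4.4 | $\mathbb{CP}^{d/2}$, $d\equiv0 \bmod 4$ | fewer than $3d$ | slow | **fails** |
| Theorem 4.3 | compact $\mathcal M$ | at most $3d$ | any $\mu_j\downarrow0$ | **holds** |

**Contributions.** We study rules that select the difference directions and their weights as functions of the current point.

- We characterize the subanalytic choices of orthonormal bases that avoid strict saddles for all schedules. They are exactly those for which $\sum_i e_i^{\otimes4}$ agrees almost everywhere with a Lipschitz tensor field (Corollary 4.2).
- We construct, on every compact analytic manifold, a rule with $\lfloor3d/2\rfloor$ directions that avoids strict saddles for all schedules (Theorem 4.3). It obeys the same bias and noise bounds as the coordinate-wise estimator. Rules built from continuous spanning vector fields can need $2d-2$ directions.
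- We prove lower bounds from the Euler characteristic and the Pontryagin classes (Theorem 4.4). For the worst $d$-dimensional manifold, $\lfloor3d/2\rfloor$ is optimal when $d\equiv0,1\pmod4$, and within one direction of optimal otherwise.
- We show that discontinuous rules avoid strict saddles when the smoothing parameter decays fast enough relative to their number of pieces (Theorem 4.1).

## 2. Preliminaries: Optimization over manifolds

Throughout, $\mathcal M$ is a compact, connected, real-analytic Riemannian manifold without boundary, of dimension $d\ge2$. See Boumal (2023) for background.

We fix a smooth retraction $\operatorname{Retr}:\mathrm T\mathcal M\to\mathcal M$. Thus $\operatorname{Retr}_x(0)=x$ and $\mathrm D\operatorname{Retr}_x(0)$ is the identity. The pullback of $f$ is $\hat f_x=f\circ\operatorname{Retr}_x$. We write $\|f\|_{C^3}$ for the largest norm of $f$ and its covariant derivatives up to order three, and $w\otimes u$ for the operator $v\mapsto\langle u,v\rangle w$.

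**Definition 2.1.** A point $p$ is a *strict saddle* of $f$ if $\operatorname{grad}f(p)=0$ and $\operatorname{Hess}f(p)$ has a negative eigenvalue.

We fix a finite cover of $\mathcal M$ by *patches*. A patch is an open coordinate ball with an orthonormal frame field, where the chart and the frame are analytic on a neighborhood of its closure. In a patch, the chart identifies points with elements of $\mathbb R^d$, and the frame does the same for tangent vectors.

## 3. Riemannian Zeroth-order Descent with a Stencil Rule

### 3.1 Review of the coordinate-wise estimator

Given an orthonormal basis $e_1(x),\dots,e_d(x)$ of $\mathrm T_x\mathcal M$, He et al. (2024, Definition 3.1) estimate $\nabla\hat f_x(y)$ by

$$\sum_{i=1}^d\frac{\hat f_x(y+\mu e_i)-\hat f_x(y-\mu e_i)}{2\mu}\,e_i .$$

The error has order $\mu^2$ and depends on the basis, so it can jump where the basis jumps.

A one-dimensional model shows the danger. Suppose the unstable coordinate near a saddle obeys

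$$z_{t+1}=(1+\lambda)z_t-\mu_t^2\operatorname{sign}z_t .$$

If $|z_t|\le2\mu_t^2$, then $|z_{t+1}|\le(1+2\lambda)\mu_t^2$. When $\lambda<1/2$ and $\mu_{t+1}/\mu_t$ is close to one, a whole interval therefore converges to the saddle. Theorem 4.2 shows that a similar feedback can be extracted from any subanalytic singularity, even one confined to a thin cusp.

### 3.2 The algorithm design

We allow redundant directions and arbitrary bounded weights.

**Definition 3.1.** A *rule with $n$ directions* assigns to each $x$ unit vectors $u_1(x),\dots,u_n(x)$ and vectors $w_1(x),\dots,w_n(x)$ in $\mathrm T_x\mathcal M$. These are bounded Borel functions of $x$ satisfying $\sum_i w_i\otimes u_i=I$. The estimator is

$$g_x(y;\mu)=\sum_{i=1}^n\frac{\hat f_x(y+\mu u_i)-\hat f_x(y-\mu u_i)}{2\mu}\,w_i .$$

The rule is *isotropic* if $w_i=a_iu_i$ with $a_i\ge0$. It is a *basis rule* if $n=d$ and $w_i=u_i=e_i$.

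The identity $\sum_i w_i\otimes u_i=I$ says that the estimator is exact on linear functions, and it forces $n\ge d$. One estimator costs $2n$ function values.

A *schedule* is a nonincreasing sequence $\mu_j\in(0,1]$ tending to zero. Fix an integer $K\ge1$ and a momentum parameter $\theta\in(0,1]$.

> **Algorithm 1.** Input: a rule, a schedule, a step size $\eta>0$ and $x_0\in\mathcal M$. For $t=0,1,\dots$:
>
> 1. Set $s^{-1}=s^0=0\in\mathrm T_{x_t}\mathcal M$.
> 2. For $k=0,\dots,K-1$, set $y^k=s^k+(1-\theta)(s^k-s^{k-1})$ and $s^{k+1}=y^k-\eta\,g_{x_t}(y^k;\mu_{tK+k})$.
> 3. Set $x_{t+1}=\operatorname{Retr}_{x_t}(s^K)$.

For $K=1$ this is Riemannian zeroth-order gradient descent. For $K>1$ the inner loop is the momentum recursion of the tangent space step of He et al. Unlike their subroutine, it has a fixed length and returns its last iterate, and the smoothing parameter is never reset. All results below hold for every $K$ and $\theta$.

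## 4. Convergence Analysis

### 4.1 Assumptions and terminology

Only the negative results require the following assumption, which is discussed in Appendix B.

**Assumption 4.1.** The rule is *tame*: each field $W_i=w_i\otimes u_i$ has a subanalytic graph.

For an odd function $\psi$, put

$$\Lambda_x(\psi)=\sum_i\psi(u_i(x))\,w_i(x).$$

This does not depend on the order of the pairs $(u_i,w_i)$ or on their signs. A *moment* of the rule is a map $x\mapsto\Lambda_x(\psi)$ on a patch, where $\psi$ is an odd polynomial.

The rule *has $N$ pieces* if there are Borel sets $\Omega_1,\dots,\Omega_N$ covering almost all of $\mathcal M$, and a constant $L$, such that

$$\|\Lambda_x(\psi)-\Lambda_{x'}(\psi)\|\le L\|\psi\|_{C^1}\|x-x'\|. \tag{2}$$

Here $x,x'$ are any points in the same $\Omega_l$ and the same patch, and $\psi$ is any odd $C^1$ function on the closed unit ball.

A schedule is *slow* if it is strictly decreasing and $j^{-1}\log(\mu_j-\mu_{j+1})\to0$. For example, $\mu_0(j+1)^{-\gamma}$ is slow for every $\gamma>0$.

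**Definition 4.1.** A rule is *safe* if for every schedule there is $c>0$ with the following property. Whenever $f$ is smooth and $\eta\|f\|_{C^3}\le c$, the initial points from which Algorithm 1 converges to a strict saddle form a null set.

A rule is *trapping* if there is $\bar\mu>0$ with the following property. For every slow schedule with $\mu_0\le\bar\mu$ and all $\eta,c>0$, there is $f\in C^\infty(\mathcal M)$ with $\eta\|f\|_{C^3}\le c$ for which a nonempty open set of initial points converges to a nondegenerate strict saddle.

A trapping rule is not safe. Since $c$ is arbitrary, its failure is not caused by a large step size.

### 4.2 Asymptotic behavior near strict saddles

The proofs for this subsection are in Appendices E and F.

**Theorem 4.1.** *Suppose the rule has $N$ pieces. There is $c>0$ such that the following holds for every schedule with $\sup_tN^t\mu_{tK}^2<\infty$. If $f\in C^3(\mathcal M)$ and $\eta\|f\|_{C^3}\le c$, then Algorithm 1 converges to a strict saddle only from a null set. In particular, every rule with one piece is safe.*

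**Corollary 4.1.** *Every $\mathcal M$ has a basis rule with $d+1$ pieces. It satisfies the conclusion of Theorem 4.1 for $\mu_j=\mu_0\beta^j$ whenever $\beta^{2K}\le1/(d+1)$.*

For slow schedules, regularity of the rule becomes necessary.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. If some moment does not agree almost everywhere with a Lipschitz map, then the rule is trapping.*

**Corollary 4.2.** *A tame basis rule is safe if $\sum_ie_i^{\otimes4}$ agrees almost everywhere with a Lipschitz tensor field. Otherwise it is trapping.*

### 4.3 The number of function queries

The proofs for this subsection are in Appendix G.

**Theorem 4.3.** *Every $\mathcal M$ has a safe, tame, isotropic rule with $\lfloor3d/2\rfloor$ directions.*

Let $\bar p_j(\mathcal M)\in H^{4j}(\mathcal M;\mathbb Q)$ be the components of the inverse of the total rational Pontryagin class.

**Theorem 4.4.** *Suppose a tame rule with $n$ directions is not trapping.*

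1. *If $n=d$, then a finite cover of $\mathcal M$ is parallelizable. In particular, $\mathcal M$ has Euler characteristic zero.*
2. *If $\bar p_j(\mathcal M)\ne0$, then $n\ge d+2j$.*

**Remark 4.1.** Redundancy does not worsen the accuracy bound. If the pullback has a $\rho$-Lipschitz Hessian and each function value has error at most $\nu$, every isotropic rule has error at most $\sqrt d\,(\rho\mu^2/6+\nu/\mu)$ (Lemma D.1). For $\nu=0$ this is the second-order bound of He et al. for the coordinate-wise estimator.

**Why the factor $3/2$?** The space of spanning $n$-tuples in $\mathbb R^d$ is $(n-d-1)$-connected. Obstruction theory therefore provides $2d$ continuous spanning vector fields. A central difference, however, does not see the sign of its direction, and a direction may be switched off by giving it weight zero. The resulting space is $2(n-d)$-connected (Lemma G.1), which halves the number of extra directions. Rational characteristic classes survive the quotient by signs and permutations, and they show that this saving is essentially all that is available.

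## 5. Examples

Let $n(\mathcal M)$ be the least number of directions in a safe tame rule.

### 5.1 Spheres

**Corollary 5.1.** *For $d\ge2$, we have $n(\mathbb S^d)=d$ if $d\in\{3,7\}$, and $n(\mathbb S^d)=d+1$ otherwise.*

*Proof.* These spheres are simply connected, and only $\mathbb S^3$ and $\mathbb S^7$ are parallelizable (Bott & Milnor, 1958). Theorem 4.4 gives the lower bound.

Quaternion and octonion multiplication give polynomial orthonormal frames for $d=3,7$. In general, let $v_1,\dots,v_{d+1}$ be the tangential projections of the standard basis of $\mathbb R^{d+1}$. The fields $W_i=v_i\otimes v_i$ are polynomial and sum to $I$. All these rules are safe by Lemma D.1 and Theorem 4.1. ∎

### 5.2 Complex projective spaces

**Corollary 5.2.** *For every $d\ge2$,*

$$d+2\lfloor d/4\rfloor\ \le\ \max_{\dim\mathcal M=d}n(\mathcal M)\ \le\ \lfloor3d/2\rfloor .$$

*On $\mathbb{CP}^{2j}$, where $d=4j$, exactly $3d$ function values per estimator are needed.*

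*Proof.* Let $j=\lfloor d/4\rfloor$ and $\mathcal M=\mathbb{CP}^{2j}\times(\mathbb S^1)^{d-4j}$. The total Pontryagin class is $(1+z^2)^{2j+1}$, where $z$ generates $H^2(\mathbb{CP}^{2j})$ (Milnor & Stasheff, 1974, §15). Hence $\bar p_j=(-1)^j\binom{3j}{j}z^{2j}\ne0$. Apply Theorems 4.3 and 4.4. ∎

**Remark 5.1.** Continuous vector fields cannot prove Theorem 4.3. If $m\ge2$ is a power of two, the inverse Stiefel–Whitney class of $\mathbb{CP}^m$ is $(1+z)^{-(m+1)}=1+z+\dots+z^{m-1}$. Any complement of the tangent bundle in a trivial bundle thus has rank at least $2m-2$. With $d=2m$, at least $2d-2$ continuous vector fields are needed to span, and differencing along them costs $4d-4$ function values.

## 6. Conclusions

When the smoothing parameter decays slowly, the selection of difference directions can stabilize a strict saddle. Topology can make this unavoidable with $2d$ function values, while $3d$ always suffice and are sometimes necessary. We leave open the gap of one direction in Corollary 5.2 for $d\equiv2,3\pmod4$. Our general construction uses obstruction theory, so explicit optimal rules on Grassmannians would also be of interest.

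## Appendix A. Further Related Work

**Saddle avoidance.** Lee et al. (2019) treat first-order methods, including gradient descent on compact submanifolds with small steps. Panageas et al. (2019) and Muşat & Boumal (2026) develop non-autonomous stable manifold arguments. For a smooth rule, Theorem 4.1 is close to what those techniques give. Its new feature is the treatment of discontinuities. Hsieh et al. (2023) study stochastic Riemannian methods, and Taminiau et al. (2026) give complexity bounds for deterministic Riemannian finite differences.

**Quantized control.** The model in Section 3.1 is the "zooming" feedback of Brockett & Liberzon (2000). The count of itineraries in Theorem 4.1 follows the idea behind data-rate lower bounds (Tatikonda & Mitter, 2004). The use of hysteresis to bypass a topological obstruction, as in Remark E.1, is familiar from attitude control (Mayhew et al., 2013).

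**Frames on vector bundles.** Freeman et al. (2012) study moving Parseval frames. Ballas et al. (2023) obtain $2d$ such fields on orientable $d$-manifolds by obstruction theory, and Ballas et al. (2026) treat frames of equal norm. These works concern vector fields and are subject to Remark 5.1. A doubling of connectivity similar to Lemma G.1 is known for barycenter spaces, which have no spanning constraint (Kallel & Karoui, 2011).

## Appendix B. Discussion of Assumptions

On an algebraic matrix manifold, Assumption 4.1 covers every rule computed from $x$ by a bounded number of arithmetic operations, roots and comparisons. Examples are Householder bases and Gram–Schmidt with pivoting.

The lower bounds concern Definition 3.1. The differences are central and share one length, the weights are bounded, and the rule depends only on the current point. Randomized rules and rules with memory lie outside this class. The objective in Theorem 4.2 depends on the rule and the schedule, and the open set it traps may be small.

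## Appendix C. Auxiliary Lemmas

"Definable" refers to the structure $\mathbb R_{\rm an}$. It contains all bounded subanalytic sets and is closed under first-order definitions.

**Lemma C.1** (van den Dries & Miller, 1996).

1. *A definable map on an open set in $\mathbb R^d$ is $C^1$ outside a relatively closed definable set $Z$ of dimension less than $d$. There is a relatively closed definable $Z'\subset Z$ of dimension at most $d-2$ such that $Z\setminus Z'$ is a $C^1$ hypersurface.*
2. *Every point in the closure of a definable set is the limit, as $\tau\downarrow0$, of a definable curve in the set.*
3. *A definable subset of a line is a finite union of points and intervals. A definable real function of $\tau>0$ either vanishes near $0$ or is asymptotic to $C\tau^s$ for some $C\neq0$ and $s\in\mathbb R$.*

**Lemma C.2** (Michael, 1956). *A lower semicontinuous map from a compact metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. The value of the selection at one point may be prescribed.*

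**Lemma C.3** (Spanier, 1966, §6.9; Bredon, 1972, §III.7). *Use rational Čech cohomology and compact metric spaces. A continuous surjection with contractible fibers induces an isomorphism in cohomology. If a finite group $G$ acts on $Y$, then $H^*(Y/G)\to H^*(Y)$ is injective.*

**Lemma C.4** (tom Dieck, 2008, §6.7; Milnor, 1956). *A map of diagrams $A\leftarrow C\to B$ that is $k$-connected on all three spaces induces a $k$-connected map of homotopy pushouts. The join of an $r$-connected space and an $s$-connected space is $(r+s+2)$-connected.*

## Appendix D. Approximation Error of the Estimator

**Lemma D.1.** *An isotropic rule satisfies the bound in Remark 4.1. If its fields $W_i=a_iu_i\otimes u_i$ are Lipschitz, then it has one piece.*

*Proof.* By Taylor's theorem, the $i$-th difference quotient has an error $\varepsilon_i$ with $|\varepsilon_i|\le\rho\mu^2/6+\nu/\mu$. For a unit vector $v$ we have $\sum_ia_i\langle u_i,v\rangle^2=1$, and taking the trace gives $\sum_ia_i=d$. By Cauchy–Schwarz,

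$$\Big\langle\sum_ia_i\varepsilon_iu_i,v\Big\rangle\le\Big(\sum_ia_i\varepsilon_i^2\Big)^{1/2}\le\sqrt d\,\max_i|\varepsilon_i| .$$

For the second claim, let $W=au\otimes u$ and $W'=a'u'\otimes u'$. We may assume $a\ge a'$ and $\langle u,u'\rangle\ge0$. Then

$$\|W-W'\|_F^2=(a-a')^2+2aa'(1-\langle u,u'\rangle^2)\ge(a-a')^2+a'^2\|u-u'\|^2 .$$

Hence $\|a\psi(u)u-a'\psi(u')u'\|\le3\|\psi\|_{C^1}\|W-W'\|_F$, which gives (2). ∎

**Lemma D.2.** *Suppose the rule has $N$ pieces and $\|f\|_{C^3}\le c$. In a patch, for $\|y\|\le1$ and $\mu\le1$, the error $g_x(y;\mu)-\nabla\hat f_x(y)$ is $O(c\mu^2)$. It is $O(c\mu)$-Lipschitz in $(x,y)$ when $x$ ranges over one piece.*

*Proof.* The error equals $\Lambda_x(\psi_{x,y})$ for the odd function

$$\psi_{x,y}(u)=\frac12\int_{-1}^1\langle\nabla\hat f_x(y+\tau\mu u)-\nabla\hat f_x(y),u\rangle\,d\tau .$$

The map $(x,s)\mapsto\hat f_x(s)$ has $C^3$ norm $O(c)$ on $\|s\|\le2$. Therefore

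$$\nabla\psi_{x,y}(u)=\tfrac12\nabla\hat f_x(y+\mu u)+\tfrac12\nabla\hat f_x(y-\mu u)-\nabla\hat f_x(y)=O(c\mu^2),$$

so $\|\psi_{x,y}\|_{C^1}=O(c\mu^2)$. Differentiating under the integral shows that $\psi_{x,y}(u)$ is $O(c\mu)$-Lipschitz in $(x,y)$. Now use (2) and the boundedness of the weights. ∎

## Appendix E. Proofs of Saddle Avoidance

Algorithm 1 depends on $\eta$ and $f$ only through $\eta f$. We take $\eta=1$ here and in Appendix F.

### E.1 Proof of Theorem 4.1

**Preimages of null sets.** Let $\Phi_t$ be the map $x_t\mapsto x_{t+1}$. Let $\Phi$ be the same map with exact gradients $\nabla\hat f_x(y^k)$ in place of the estimators. For small $c$, all inner iterates have norm $O(c)\le1$. Lemma D.2 and induction over the $K$ inner steps give, in each patch,

$$\|\Phi_t-\Phi\|\le C\mu_{tK}^2,\qquad \operatorname{Lip}\big((\Phi_t-\Phi)|_{\Omega_l}\big)\le Cc\,\mu_{tK},\qquad \operatorname{Lip}(\Phi-\mathrm{id})\le Cc. \tag{3}$$

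Take $Cc\le1/4$. Then $\Phi_t$ is bi-Lipschitz on the intersection of any piece with any patch, so preimages of null sets under $\Phi_t$ are null. In particular, almost every orbit stays in $\bigcup_l\Omega_l$.

**Linearization.** Let $p$ be a strict saddle. Change the chart affinely so that $p=0$ and the frame at $p$ is the coordinate basis. Put $H=\operatorname{Hess}f(p)$. To first order in $x$, the points $z^k=x+s^k$ of the exact method satisfy

$$z^{k+1}=(I-H)\big(z^k+(1-\theta)(z^k-z^{k-1})\big),\qquad z^{-1}=z^0=x .$$

Thus $\mathrm D\Phi(0)$ is a polynomial in $H$, and is symmetric. Along an eigenvector of $H$ with negative eigenvalue, the scalar recursion started at $1$ is strictly increasing. So $\mathrm D\Phi(0)$ has an eigenvalue greater than one.

Let $E$ be the span of the eigenvectors of $\mathrm D\Phi(0)$ whose eigenvalues have modulus greater than one. Choose $\epsilon>0$ so that these moduli are at least $1+5\epsilon$. Choose a ball $U$ about $p$ on which $\Phi-\mathrm D\Phi(0)$ is $(\epsilon/2)$-Lipschitz. Let $t_0$ be any index with $Cc\mu_{t_0K}\le\epsilon/2$.

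**Separation of orbits.** Consider two orbits that stay in $U$ for $t\ge t_0$. Let $a_t$ and $b_t$ be the norms of the components of their difference in $E$ and $E^\perp$. With $e_t=2C\mu_{tK}^2$, (3) gives

$$a_{t+1}\ge(1+5\epsilon)a_t-\epsilon(a_t+b_t)-e_t,\qquad b_{t+1}\le b_t+\epsilon(a_t+b_t)+e_t .$$

The terms $e_t$ may be dropped if both points lie in the same piece at time $t$. Put $D_t=a_t-b_t$. Whenever $D_t\ge0$,

$$D_{t+1}\ge(1+\epsilon)D_t-2e_t, \tag{4}$$

again without the last term when the pieces agree.

It follows that $D_T\le2e_T/\epsilon$ for every $T\ge t_0$. Otherwise, since $e_t$ is nonincreasing, (4) would make $D_t-2e_T/\epsilon$ grow geometrically, which is impossible in $U$.

**Counting itineraries.** Let $S$ be the Borel set of points at time $t_0$ whose orbits stay in $U\cap\bigcup_l\Omega_l$ forever. Fix a nonzero vector in $E$ and a line parallel to it. Suppose $x,x'\in S$ lie on this line and visit the same pieces at times $t_0,\dots,T-1$. Then $D_{t_0}=\|x-x'\|$, and (4) gives

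$$\|x-x'\|\le(1+\epsilon)^{-(T-t_0)}\,2e_T/\epsilon .$$

There are at most $N^{T-t_0}$ itineraries. So the part of $S$ on the line has length $O\big(N^T\mu_{TK}^2(1+\epsilon)^{-T}\big)$, which tends to zero. By Fubini's theorem, $S$ is null.

Countably many balls $U$ cover the strict saddles. An orbit that converges to a strict saddle eventually stays in one of them. Taking preimages and the union over $U$ and $t_0$ completes the proof. ∎

### E.2 Proof of Corollary 4.1

Take a fine triangulation of $\mathcal M$. In its second barycentric subdivision, consider the closed stars of the barycenters of the original simplices. These stars cover $\mathcal M$, and each lies in a patch. Stars belonging to distinct simplices of the same dimension are disjoint.

For $l=0,\dots,d$, let $\Omega_l$ be the union of the stars of the $l$-simplices, with the earlier sets removed. On each star, use the frame of a patch containing it. Disjoint stars are at positive distance, so (2) holds on each $\Omega_l$. Apply Theorem 4.1 with $N=d+1$. ∎

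**Remark E.1 (memory).** Choose compact subsets of the patches that still cover $\mathcal M$. Keep the frame of the current patch until $x_t$ leaves that patch, and then switch to the first patch whose compact subset contains $x_t$. Between switches the iterate moves a distance bounded below, so a convergent orbit switches finitely often. There are countably many finite switching histories, and the proof above applies with $N=1$ after the last switch. This variant therefore avoids strict saddles almost surely for every schedule, with $2d$ values per estimator.

## Appendix F. Proofs of Convergence to Strict Saddles

### F.1 A singular moment provides stabilizing feedback

For a positive definite matrix $P$, write $\langle\xi,\zeta\rangle_P=\langle P\xi,\zeta\rangle$, and let $\|\cdot\|_P$ be the associated norm.

**Lemma F.1.** *Let $h(x)=\Lambda_x(\psi)$ be a moment of a tame rule that does not agree almost everywhere with a Lipschitz map. After an affine change of chart, and possibly replacing $\psi$ by $-\psi$, the frame at the origin is the coordinate basis and there exist*

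- *an invertible symmetric matrix $H$ with exactly one negative eigenvalue, and a matrix $P\succ0$;*
- *constants $a\in(0,1]$, $m\ge1$ and $c_0,C_0>0$;*
- *for small $\tau>0$, points $q(\tau)$, numbers $\alpha(\tau)>0$ and uniformly bounded vectors $\bar h(\tau)$, with $\|q(\tau)\|,\alpha(\tau)\le\tau^a$,*

*such that, with $r(\tau)=\tau^m$, the field*

$$V_\tau(\xi)=H\xi+\frac{\alpha(\tau)}{r(\tau)}\Big(h\big(q(\tau)+r(\tau)\xi\big)-\bar h(\tau)\Big)$$

*satisfies*

$$\|V_\tau(\xi)\|_P\le C_0\ \text{ for }\|\xi\|_P\le1,\qquad \langle\xi,V_\tau(\xi)\rangle_P\ge c_0\ \text{ for }\tfrac12\le\|\xi\|_P\le1. \tag{5}$$

*Proof.* The map $h$ is bounded and definable on its patch $B$, because it is a semialgebraic function of $W_1,\dots,W_n$. Take $Z,Z'$ from Lemma C.1. In both cases below,

$$H=\Gamma(I-e\otimes e)-\delta\,e\otimes e$$

for a unit vector $e$ and numbers $\Gamma,\delta>0$.

*Case 1: $\mathrm Dh$ is unbounded on $B\setminus Z$.* Curve selection gives a definable curve $q(\tau)\to p\in\bar B$ in $B\setminus Z$ along which $\|\mathrm Dh\|\to\infty$. Normalize the chart at $p$. Put $\alpha=1/\|\mathrm Dh(q)\|$ and $\bar h=h(q)$. By Lemma C.1(3), the limit $J=\lim\alpha\,\mathrm Dh(q)$ exists and has norm one, and $\|q\|,\alpha\le\tau^a$ for some $a>0$.

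Consider the radii $\varrho\le1$ such that the ball of radius $\varrho$ about $q(\tau)$ lies in $B\setminus Z$ and $\|\mathrm Dh-\mathrm Dh(q)\|\le1$ on it. Their supremum is a positive definable function of $\tau$, so it exceeds $\tau^{m-1}$ for some $m$ and all small $\tau$. Consequently $V_\tau(\xi)\to(H+J)\xi$ uniformly on bounded sets.

We next choose $H$ so that all eigenvalues of $H+J$ have positive real part.

- If $J$ is not skew-symmetric, choose $e$ and the sign of $\psi$ so that $\langle Je,e\rangle>0$. Put $\delta=\langle Je,e\rangle/2$. For large $\Gamma$, the symmetric part of $H+J$ is positive definite.
- If $J$ is skew-symmetric, choose $e$ with $Je\ne0$. Put $\Gamma=1$ and $H_0=I-e\otimes e$. An eigenpair $(\lambda,v)$ of $H_0+J$ satisfies $\operatorname{Re}\lambda\,\|v\|^2=v^*H_0v\ge0$. Equality would force $v\in\mathbb Ce$ and $Je=\lambda e$. Then $\lambda$ would be real and hence zero, contradicting $Je\neq0$. So all real parts are positive, and they remain so for small $\delta$.

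The Lyapunov equation $P(H+J)+(H+J)^\top P=I$ now has a solution $P\succ0$. It gives $\langle\xi,(H+J)\xi\rangle_P=\|\xi\|^2/2$, so (5) holds for small $\tau$.

*Case 2: $\mathrm Dh$ is bounded.* Near a point of $Z\setminus Z'$, the map $h$ is Lipschitz on each side of $Z$, so it has two one-sided limits. We claim that they differ at some point.

Suppose not, and fix $x\in B\setminus Z$. For almost every $x'\in B$, the segment $[x,x']$ misses $Z'$ and meets $Z$ in a set of length zero. This set is definable and hence finite. Integrating along the segment gives $\|h(x)-h(x')\|\le\sup\|\mathrm Dh\|\,\|x-x'\|$. By continuity this holds for all $x,x'\in B\setminus Z$, contrary to the hypothesis.

Normalize the chart at a point where the limits are $\bar h\pm b$ with $b\ne0$. Let $z$ be a normal to $Z$ pointing to the side with limit $\bar h+b$. Choose $e$ and the sign of $\psi$ so that $\langle z,e\rangle>0$ and $b_0:=\langle b,e\rangle>0$. Set $q=0$, $\alpha=r=\tau$ and $P=I$, and write $\xi'=\xi-\langle\xi,e\rangle e$.

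For small $\epsilon_0>0$, on the compact set $\{\frac12\le\|\xi\|\le1,\ \|\xi'\|\le\epsilon_0\}$ we have

$$\langle z,\xi\rangle\ne0,\qquad \operatorname{sign}(\langle z,\xi\rangle)\,\langle b,\xi\rangle\ge b_0/3 .$$

On this set, $h(\tau\xi)-\bar h\to\operatorname{sign}(\langle z,\xi\rangle)\,b$ uniformly. So $\langle\xi,h(\tau\xi)-\bar h\rangle\ge b_0/4$ there for small $\tau$.

Take $\delta=b_0/8$ and $\Gamma\epsilon_0^2\ge2\sup\|h\|+b_0/4$. Then $\langle\xi,V_\tau(\xi)\rangle\ge b_0/8$ for $\frac12\le\|\xi\|\le1$, whether or not $\|\xi'\|\le\epsilon_0$. The field $V_\tau$ is bounded because $h$ is. ∎

### F.2 Proof of Theorem 4.2

The queries made with parameter $\mu_j$ will lie in a thin shell of radius $\mu_j$ about the saddle. These shells are disjoint, so we may prescribe $f$ on each of them separately.

**Parameters.** Use the chart and the data of Lemma F.1, and write $R_x(s)$ for the retraction in these coordinates. Both partial derivatives of $R$ at $(0,0)$ equal $I$, and $R_q^{-1}(x)$ is smooth in $(q,x)$ near the origin.

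We will choose small constants $\bar\mu,\sigma,\lambda,\tau_0$ in this order. Constants in $O(\cdot)$ are independent of these four constants, of the schedule and of $t$. The symbol $o(1)$ denotes a quantity that tends to zero as $\tau_0\to0$, uniformly in $t$, with everything else fixed.

Put $\tau_t=\tau_0e^{-\lambda t}$ and $\varepsilon_t=\tau_t^a$. Let $q_t,\alpha_t,r_t,\bar h_t$ be the values of $q,\alpha,r,\bar h$ at $\tau_t$. Then $\|q_t\|,\|q_{t+1}\|,\alpha_t,r_t\le\varepsilon_t$.

Throughout, $j=tK+k$ with $0\le k<K$. Put

$$\Delta_j=\min\{\mu_{j-1}-\mu_j,\ \mu_j-\mu_{j+1}\}\le\mu_j,$$

omitting the first entry when $j=0$. Since the schedule is slow, $\Delta_j^{-1}$ grows subexponentially. Hence

$$\sum_j\varepsilon_{\lfloor j/K\rfloor}\,\Delta_j^{-\ell}=o(1)\qquad\text{for every fixed }\ell. \tag{6}$$

**A reference orbit.** Suppose the inner loop receives the estimates $g^0,\dots,g^{K-1}$. Then $y^k$ is a fixed linear combination of $g^0,\dots,g^{k-1}$, and

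$$s^K=-\sum_k\kappa_kg^k,\qquad\kappa_k=\sum_{i=0}^{K-1-k}(1-\theta)^i .$$

Put $\kappa=\sum_k\kappa_k$ and $\gamma_t=-R_{q_t}^{-1}(q_{t+1})/\kappa$. If every $g^k$ equals $\gamma_t$, the step sends $q_t$ to $q_{t+1}$. Let $\bar y_j$ be the corresponding value of $y^k$. Both $\gamma_t$ and $\bar y_j$ are $O(\varepsilon_t)$.

**The objective.** Let $f_0(x)=\frac\sigma2\langle HR_0^{-1}(x),R_0^{-1}(x)\rangle$ near the origin, and extend it to $\mathcal M$ with a fixed cutoff. Take $\bar\mu$ small enough that this formula holds for $\|R_0^{-1}(x)\|\le4\bar\mu$. Define

$$F_j(s)=\frac\sigma2\langle H(s-\bar y_j),s-\bar y_j\rangle+\langle\gamma_t-\sigma\alpha_t\bar h_t,s\rangle+\sigma\alpha_t\mu_j\,\psi\Big(\frac{s-\bar y_j}{\mu_j}\Big).$$

Let $\chi$ be smooth, equal to one on $[-\frac18,\frac18]$, and supported in $(-\frac14,\frac14)$. Set

$$f(x)=f_0(x)+\sum_j\chi\Big(\frac{\|R_0^{-1}(x)\|-\mu_j}{\Delta_j}\Big)\Big(F_j\big(R_{q_t}^{-1}(x)\big)-f_0(x)\Big).$$

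The summands have disjoint supports, and each vanishes near the origin. The $j$-th summand has $C^\ell$ norm at most $C_\ell\,\varepsilon_t\Delta_j^{-\ell-\deg\psi}$. By (6), the series converges in every $C^\ell$, and all its derivatives vanish at the origin.

Thus $f$ is smooth, with $\|f\|_{C^3}=O(\sigma)+o(1)$. The origin is a critical point with Hessian $\sigma H$, so it is a nondegenerate strict saddle.

**The estimator near the reference orbit.** Let $x=q_t+r_t\xi$ with $\|\xi\|_P\le1$, and let $\|y-\bar y_j\|\le r_t$. Every query point satisfies

$$\big\|R_0^{-1}\big(R_x(y\pm\mu_ju_i)\big)\big\|=\mu_j+O(\varepsilon_t).$$

By (6), for small $\tau_0$ the $j$-th cutoff equals one at all these points. We may therefore compute $g_x(y;\mu_j)$ from $G=F_j\circ R_{q_t}^{-1}\circ R_x$ in place of $\hat f_x$.

Write $R_{q_t}^{-1}(R_x(s))=s+E(s)$. Since $E$ vanishes when $x=q_t$, we have $E(s)=A(q_t,x,s)(x-q_t)$ for a smooth matrix function $A$ with $A(0,0,0)=I$. On $\|s\|\le3\mu_j$ we then have

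$$E=r_t\big(\xi+O(\mu_j)\big),\quad \mathrm DE=O(r_t),\quad\nabla F_j=O(\sigma\mu_j)+o(1),\quad\nabla^2F_j=\sigma H+o(1).$$

The last estimate uses $\alpha_t/\mu_j=o(1)$, which follows from (6). By the chain rule, on $\|s\|\le2\mu_j$,

$$\nabla(G-F_j)=r_t\big(\sigma H\xi+O(\sigma\mu_j)+o(1)\big).$$

Difference quotients are averages of directional derivatives, the weights are bounded, and $\sum_iw_i\otimes u_i=I$. So the estimator applied to $G-F_j$ has this same expansion.

The estimator is exact on the quadratic and linear terms of $F_j$. On the last term it equals $\sigma\alpha_t\big(h(x)+O(r_t/\mu_j)\big)$, because $\psi$ is odd. Adding the contributions gives

$$g_x(y;\mu_j)=\gamma_t+\sigma r_t\Big(V_{\tau_t}(\xi)+O\big(\|y-\bar y_j\|/r_t\big)+O(\bar\mu)+o(1)\Big). \tag{7}$$

**An invariant family of ellipsoids.** Suppose $x_t=q_t+r_t\xi_t$ with $\|\xi_t\|_P\le1$. We have $y^0=\bar y_{tK}=0$. Induction on $k$, using (5) and (7), gives $\|y^k-\bar y_j\|=O(\sigma r_t)$. For small $\sigma$ this is at most $r_t$, so (7) applies at every inner step.

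Along the step, both partial derivatives of $R$ are $I+O(\varepsilon_t)$. Hence $x_{t+1}=q_{t+1}+r_{t+1}\xi_{t+1}$, where

$$\xi_{t+1}=e^{m\lambda}\Big(\xi_t-\kappa\sigma\big(V_{\tau_t}(\xi_t)+\zeta_t\big)\Big),\qquad\|\zeta_t\|_P\le C(\bar\mu+\sigma)+o(1).$$

Choose $\bar\mu$ and $\sigma$ at most $c_0/(8C)$. Then $\|\zeta_t\|_P\le c_0/2$ for small $\tau_0$. Put $C_1=C_0+c_0/2$, and let $\tilde\xi=e^{-m\lambda}\xi_{t+1}$. For small $\sigma$, (5) gives

$$\|\tilde\xi\|_P^2\le1-\kappa\sigma c_0+\kappa^2\sigma^2C_1^2\le1-\tfrac12\kappa\sigma c_0\qquad\text{if }\|\xi_t\|_P\ge\tfrac12,$$

$$\|\tilde\xi\|_P\le\tfrac12+\kappa\sigma C_1\le\tfrac34\qquad\text{if }\|\xi_t\|_P\le\tfrac12 .$$

Both bounds are below one. We can therefore choose $\lambda>0$, independently of $t$ and $\tau_0$, so that $\|\xi_{t+1}\|_P\le1$.

By induction, every orbit starting in the open ellipsoid $\|x_0-q_0\|_P<r_0$ satisfies $\|x_t-q_t\|_P\le r_t$ for all $t$. It converges to the saddle at the origin. Finally, $\sigma$ and $\tau_0$ can be made arbitrarily small without changing $\bar\mu$, which ensures $\|f\|_{C^3}\le c$. ∎

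### F.3 Proof of Corollary 4.2

The components of $T=\sum_ie_i^{\otimes4}$ are components of cubic moments. If $T$ does not agree almost everywhere with a Lipschitz field, Theorem 4.2 applies.

For the converse, consider the map from $\mathrm O(d)$ to quartic forms given by $(e_i)\mapsto\sum_i\langle e_i,v\rangle^4$. The maximizers of this form on the unit sphere are the vectors $\pm e_i$. So the fibers of the map are the orbits of the group of signed permutations.

At the identity, the derivative along a skew-symmetric matrix $A$ is $4\sum_{i\ne l}A_{li}v_i^3v_l$, which vanishes only for $A=0$. By equivariance the map is an immersion. It therefore induces a smooth embedding of the compact quotient manifold, and such an embedding is bi-Lipschitz.

Thus two bases can be matched, up to order and signs, within a constant times the distance between their tensors. This gives (2) on a set of full measure, and Theorem 4.1 applies. ∎

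## Appendix G. Proofs of the Query Bounds

### G.1 Decompositions into rank-one forms

Let $\mathcal C_d$ be the cone of positive semidefinite $d\times d$ matrices of rank at most one. Put

$$X(n,d)=\Big\{(A_1,\dots,A_n)\in\mathcal C_d^n:\ \sum_iA_i\succ0\Big\}.$$

**Lemma G.1.** *For $n\ge d\ge0$, the space $X(n,d)$ is $2(n-d)$-connected.*

*Proof.* We use induction on $n$. If $d=0$, the space is a point. If $n=d$, it is the image of the connected set of positively oriented bases under $v_i\mapsto v_i\otimes v_i$, so it is path-connected.

Let $n>d\ge1$. Put $k=2(n-d)$, $X'=X(n-1,d)$ and $\mathbb P=\mathbb{RP}^{d-1}$. Cover $X(n,d)$ by the open sets

$$U=\{A_1+\dots+A_{n-1}\succ0\},\qquad U'=\{A_n\ne0\}.$$

We have $U=X'\times\mathcal C_d$ and $U\cap U'=X'\times(\mathcal C_d\setminus0)$. Hence the projections $U\to X'$ and $U\cap U'\to X'\times\mathbb P$ are homotopy equivalences.

Sending a tuple to the range of $A_n$ defines an $\mathrm O(d)$-equivariant map $U'\to\mathbb P$, which is therefore a fiber bundle. Its fiber over a line $\ell$ is the product of $(0,\infty)$ with the set of tuples $(A_1,\dots,A_{n-1})$ whose sum is positive definite on $\ell^\perp$.

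Let $Q_\tau=I-\tau\operatorname{proj}_\ell$ for $\tau\in[0,1]$. The maps $A_i\mapsto Q_\tau A_iQ_\tau$ deform this set of tuples onto $X(n-1,d-1)$, which is $k$-connected by induction. So the map $U'\to\mathbb P$ is $(k+1)$-connected.

The space $X(n,d)$ is the homotopy pushout of $U\leftarrow U\cap U'\to U'$. The three projections map this diagram to $X'\leftarrow X'\times\mathbb P\to\mathbb P$, whose homotopy pushout is the join $X'*\mathbb P$. By Lemma C.4, the induced map is $(k+1)$-connected.

By induction $X'$ is $(k-2)$-connected, and $\mathbb P$ is connected. So the join is $k$-connected, and hence so is $X(n,d)$. ∎

### G.2 Proof of Theorem 4.3

Let $n=\lfloor3d/2\rfloor$, so that $2(n-d)\ge d-1$. The bundle associated with $\mathrm T\mathcal M$ with fiber $X(n,d)$ then has $(d-1)$-connected fibers. Extending over the skeleta of a triangulation gives a continuous section $(A_1,\dots,A_n)$.

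Approximate each $A_i$ uniformly by a Lipschitz subanalytic field $B_i$ of self-adjoint operators. To do so, take polynomial approximations in the patches and combine them with a Lipschitz subanalytic partition of unity.

Let $\lambda_2$ denote the second largest eigenvalue, and let $\Pi(B)$ be the positive part of $B-\lambda_2(B)I$. The map $\Pi$ is Lipschitz, semialgebraic and $\mathrm O(d)$-equivariant. It retracts the symmetric matrices onto $\mathcal C_d$. If the approximation is close enough, then $S=\sum_i\Pi(B_i)$ is positive definite everywhere. Put

$$W_i=S^{-1/2}\,\Pi(B_i)\,S^{-1/2}.$$

These fields are Lipschitz, subanalytic, positive semidefinite and of rank at most one, and they sum to $I$. Write $W_i=a_iu_i\otimes u_i$ with a Borel choice of unit vectors. The resulting rule is tame and isotropic. It is safe by Lemma D.1 and Theorem 4.1. ∎

### G.3 Proof of Theorem 4.4

**Lemma G.2.** *Suppose every moment of a rule with $n$ directions agrees almost everywhere with a continuous map. Then there is a weakly continuous family of probability measures $\omega_x$ on the projective spaces $\mathbb P(\mathrm T_x\mathcal M)$, such that the support of each $\omega_x$ consists of at most $n$ lines spanning $\mathrm T_x\mathcal M$.*

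*Proof.* There are countably many monomials and finitely many patches. So all moments equal their continuous representatives on one set of full measure.

Given $x\in\mathcal M$, approach $x$ from within this set. Pass to a subsequence along which $u_i\to\bar u_i$ and $w_i\to\bar w_i$, and put $\bar\Lambda_x(\psi)=\sum_i\psi(\bar u_i)\bar w_i$. For an odd polynomial $\psi$, this is the value at $x$ of the continuous representative.

Odd polynomials are dense in the odd continuous functions on the sphere, and the weights are bounded. Hence $\bar\Lambda_x$ does not depend on the choices made, and $x\mapsto\bar\Lambda_x(\psi)$ is continuous for every odd continuous $\psi$.

Let $\mathcal L(x)$ be the set of lines that carry a nonzero coefficient in $\bar\Lambda_x$ once terms on the same line are combined. It has at most $n$ elements. These lines span, because $\bar\Lambda_x(\langle v,\cdot\rangle)=v$ for all $v$.

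The map $\mathcal L$ is lower semicontinuous. Indeed, if $\ell\in\mathcal L(x)$, there is an odd $\psi$ supported arbitrarily close to $\ell$ with $\bar\Lambda_x(\psi)\ne0$, and this persists near $x$.

Embed the probability measures on the compact space $\mathbb P(\mathrm T\mathcal M)$ affinely and homeomorphically in a Hilbert space, by integrating against a suitably scaled dense sequence of continuous functions. The simplices of probability measures on $\mathcal L(x)$ then form a lower semicontinuous family of compact convex sets.

For each $x_0$, Lemma C.2 gives a continuous selection that is uniform on $\mathcal L(x_0)$ at $x_0$. Its support spans at all nearby points, since the mean of $u\otimes u$ is continuous and is positive definite at $x_0$. By compactness, an average of finitely many such selections spans everywhere. ∎

*Proof of Theorem 4.4.* By Theorem 4.2, every moment agrees almost everywhere with a Lipschitz map. Take $\omega_x$ from Lemma G.2.

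**Part 1.** If $n=d$, every $\omega_x$ has exactly $d$ atoms, lying on independent lines. By continuity of $\omega_x$, these are given locally by $d$ continuous line fields. The ordered bases consisting of one unit vector on each line form a finite covering space of $\mathcal M$. Its tangent bundle has a tautological frame.

**Part 2.** Consider the compact space

$$Y=\Big\{(x,v_1,\dots,v_n):\ v_i\in\mathrm T_x\mathcal M,\ \sum_{v_i\ne0}\|v_i\|^2\,\delta_{\mathbb Rv_i}=\omega_x\Big\},$$

with its surjective projection $\pi:Y\to\mathcal M$. The finite group $G$ of signed permutations acts on $Y$ and preserves $\pi$. We claim that the fibers of $Y/G\to\mathcal M$ are contractible.

Write $\omega_x=\sum_lm_l\delta_{\ell_l}$ with distinct lines $\ell_l$ and masses $m_l>0$. For each line, list the squared lengths of the $v_i$ on that line in decreasing order, padding with zeros. This is a continuous bijection, and hence a homeomorphism, from the compact fiber onto the set of arrays

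$$a_{l,1}\ge\dots\ge a_{l,n}\ge0,\qquad\sum_ia_{l,i}=m_l,$$

having at most $n$ nonzero entries in total. Every $a_{l,1}$ is positive. So the segment from such an array to the array with rows $(m_l,0,\dots,0)$ creates no new nonzero entry. The set is therefore star-shaped, which proves the claim.

By Lemma C.3, the map $\pi^*:H^*(\mathcal M;\mathbb Q)\to H^*(Y;\mathbb Q)$ is injective.

Over $Y$, the vectors $v_1,\dots,v_n$ are continuous sections that span $\pi^*\mathrm T\mathcal M$. Hence $\pi^*\mathrm T\mathcal M\oplus\mathcal N$ is trivial for some bundle $\mathcal N$ of rank $n-d$. The Whitney formula gives

$$\pi^*\bar p_j(\mathcal M)=p_j(\mathcal N)$$

in rational cohomology. The right-hand side vanishes if $2j>n-d$. Since $\pi^*$ is injective, $\bar p_j(\mathcal M)\ne0$ forces $n\ge d+2j$. ∎
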